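# Learning Sniffer Channel Assignment in Polynomial Time When Captures Are Correlated through the User's SINR

Claude

*Autonomous unpublished manuscript*

***Abstract*—Passive monitors in small cell cognitive radio networks put several sniffers on one channel because any one of them may miss a packet. In the model of Chen et al., a sniffer captures a packet when its signal-to-interference-plus-noise ratio (SINR) is at least that of the user. All sniffers on a channel are compared with the same user, so their captures are correlated even when all SINRs are independent. We show that, as a result, no rule based on individual capture probabilities guarantees a constant fraction of the optimal utility. We then study learning with the correlation in place. The SINR distributions are unknown, stationary and $\alpha$-Hölder in a scalar context, the available channels change arbitrarily, and the controller sees only which sniffers captured each packet. We give a polynomial-time algorithm whose regret over $T$ slots, against $1-1/e$ times the per-slot optimum, is $\tilde O(T^{1/(1+\alpha)})$ with polynomial dependence on the network size. The exponent is optimal. If a sniffer can overhear arbitrarily many cells, the factor $1-1/e$ is also optimal unless NP = RP. Against the full optimum, regret $T^{1-\Omega(1)}$ with polynomial dependence on the network size is statistically attainable. Under the noisy XOR assumption it is not attainable in polynomial time, even when the assignment problem in every slot is trivial.**

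## I. Introduction

Network forensics in small cell cognitive radio networks relies on *sniffers*, passive devices that record the traffic on the band to which they are tuned. Sniffer channel assignment (SCA) decides where each sniffer listens. Chen, Lu, Zhou and Xu [1] formulated SCA with time-varying spectrum, unknown channel conditions and imperfect capture. They allow *redundant* assignment, in which several sniffers share a channel. Their algorithm, OSA, learns each sniffer's capture probability as a function of a context and multiplies the miss probabilities. With $S$ sniffers and $N$ base stations, their bound on its regret against half the optimum is $\tilde O(NS^2T^{(2\alpha+1)/(3\alpha+1)})$.

The product formula, however, does not follow from their capture rule. A sniffer succeeds when its SINR is at least the user's, and a user with a strong signal tends to defeat all sniffers at once. The value of redundancy depends on this correlation, which raises three difficulties. Firstly, the reward is no longer a function of the individual capture probabilities, as contextual combinatorial bandit algorithms such as [1]–[3] require. Secondly, a group of sniffers with a given vector of contexts may never be available twice, so groups cannot be learned one at a time. Thirdly, the user's SINR is never observed, and we will see that accurately predicting the value of a group is computationally hard.

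In this paper, we propose Calibrated Online Sniffer Assignment (COSA), which avoids predicting these values. It rests on a one-sided inequality: a sniffer's contribution to a group is at least a fixed convex function of the group's capture probability. COSA learns upper bounds on these functions from calibrated forecasts. It then plans with a recursion from optimal stopping, which prophet inequalities relate to the true optimum. Our contributions, for the stationary Hölder model of Section III, are as follows.

1) We show that the product formula can lose a factor of order $S$. Every rule that uses only individual capture probabilities can lose a factor of order $\log S$ (Proposition 1).

2) We prove that COSA runs in polynomial time and has $(1-1/e)$-regret $\mathrm{poly}(S,N)\,\tilde O(T^{1/(1+\alpha)})$ (Theorem 2 and Corollary 1). Suppose that each sniffer monitors one channel, as in [1], and that $T\ge N$. Then for every fixed factor below $1-1/e$ the bound is $\tilde O(SN^{\alpha/(1+\alpha)}T^{1/(1+\alpha)})$. At $\alpha=1$ this is $\tilde O(S\sqrt{NT})$, compared with $\tilde O(NS^2T^{3/4})$ in [1].

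3) We show that this last bound is optimal in $S$, $N$ and $T$ up to logarithms. When a sniffer can overhear arbitrarily many cells, the factor $1-1/e$ is optimal unless NP = RP (Theorem 3).

4) We show that learning itself forces an approximation. With unlimited computation, the regret against the full optimum is $\tilde O(SNKT^{(2\alpha+1)/(3\alpha+1)})$ for $K$ channels (Theorem 4). Under the noisy XOR assumption, no polynomial-time policy achieves $\mathrm{poly}(S)\,T^{1-\Omega(1)}$, even with two channels (Theorem 5).

Section II discusses earlier work and Section III gives the model. Section IV treats assignment with known statistics, and Section V presents COSA. Section VI establishes the performance limits and Section VII concludes. The results are analytical, and no simulations are reported.

## II. Related Work

SCA was first studied as a coverage problem with known traffic [4], [5], and later as a bandit problem [6], including under imperfect monitoring [7]. Time-varying channels and SINR contexts were introduced in [1], building on contextual combinatorial bandits with volatile arms [2]. Nika et al. [3] improved the regret in that framework by adaptive discretization. In [1]–[3], the expected reward is determined by the means of the individual arms.

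Some bandit methods allow unknown interactions between arms. Adversarial submodular bandits [8], [9] compete with one fixed set, whereas the optimal assignment here changes in every slot. Contextual versions need a kernel with small information gain [10] or an online regression oracle for the reward [11]. Neither is known for our model. Algorithms for expected-maximum rewards [12], [13] are optimistic about whole distributions, as ours is, but they observe the random values. We observe only comparisons with a hidden threshold. To our knowledge, no earlier polynomial-time policy guarantees a constant factor in our model with regret $T^{1-\Omega(1)}$ and polynomial in the network size.

Several of our tools are known. The planner of Section IV uses the ex-ante relaxation and correlation-gap argument of sequential posted pricing [14], [15]. Ekbatani et al. [16] apply this relaxation to an offline ride-hailing problem, which is ours with two-point distributions. Calibration goes back to Foster and Vohra [17]. Our forecaster follows the multicalibration method of [18], [19], with multiplicative error bounds. That slack in the approximation factor can reduce regret is also known (see [9]). Theorem 4 uses label-efficient prediction [20]. Parity constructions like the one in Theorem 5 appear in [21], [22], without the monotonicity that SINR capture imposes.

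The main new step is the reduction in Section V. It turns calibrated forecasts into valid optimistic bounds for a latent-variable model that is never estimated.

## III. System Model

### A. Network and Monitoring System

There are $N$ small cell base stations (SBSs), $S$ sniffers and $T\ge2$ slots. At the start of slot $t$, the controller sees the following data, which may depend arbitrarily on the past.

(a) *Channels:* a set $\mathcal H^t$ of at most $K$ channels. Channel $k$ has an operating SBS $n(k)$ and a weight $w_k^t\in[0,1]$.

(b) *Options:* for each sniffer $s$, a list $\mathcal C_s^t$ of at most $K$ options. An option is a set of at most $D\le N$ channels with distinct operating SBSs. The model of [1] has $D=1$. Larger $D$ covers a sniffer that overhears several cells using the same band.

(c) *Contexts:* a number $\phi_{s,k}^t\in[0,1]$ for each channel $k$ that sniffer $s$ can monitor.

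An assignment $\boldsymbol a$ gives each sniffer at most one of its options. We write $\mathcal S_k(\boldsymbol a)$ for the set of sniffers that it places on channel $k$.

### B. Packet Capture

We consider one packet per channel and slot. If there are more, the controller can use the first. On channel $k$, with $n=n(k)$, the user's SINR $U_k$ has an unknown distribution $G_n$. The SINR $X_{s,k}$ of sniffer $s$ has an unknown distribution $F_{s,n}(\cdot\mid\phi_{s,k}^t)$. Given the past and the current decision, the SINRs on a channel are independent and have these distributions. Different channels may be dependent.

As in [1], sniffer $s$ captures the packet if and only if
$$X_{s,k}\ge U_k. \tag{1}$$
The controller learns which of the assigned sniffers captured it. It does not observe the packet's SINRs.

**Assumption 1** (Hölder Condition)**.** *There are known constants $L>0$ and $\alpha\in(0,1]$ such that, for every sniffer, SBS and threshold $x$, the sniffer's SINR $X$ satisfies*
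$$\big|\Pr\{X\ge x\mid\phi\}-\Pr\{X\ge x\mid\phi'\}\big|\le L|\phi-\phi'|^\alpha .$$

This is the condition of [1], imposed at each value of the user's SINR.

Let $p_{s,k}(v)=\Pr\{X_{s,k}\ge G_n^{-1}(v)\}$ be the capture probability when the user's SINR is at its $v$-quantile. It is nonincreasing in $v$. Conditioning on the quantile shows that a set $A$ of sniffers captures the packet with probability
$$\theta_k(A)=\int_0^1\Big(1-\prod_{s\in A}\big(1-p_{s,k}(v)\big)\Big)\,dv. \tag{2}$$
The formula in [1] moves the integral inside the product. That is valid if the user's SINR is deterministic, but not in general.

### C. Utility and Regret

The utility in slot $t$ is $u^t(\boldsymbol a)=\sum_k w_k^t\,\theta_k(\mathcal S_k(\boldsymbol a))$, and $\mathrm{OPT}^t$ denotes its maximum. For $\delta\in(0,1]$, the $\delta$-regret of a policy that plays $\boldsymbol a^1,\dots,\boldsymbol a^T$ is
$$R^\delta(T)=\mathbb E\sum_{t=1}^T\big(\delta\,\mathrm{OPT}^t-u^t(\boldsymbol a^t)\big). \tag{3}$$
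A policy is *efficient* if its running time is polynomial in $S,N,K,T$. The notation $\tilde O$ hides logarithmic factors and constants that depend on $L$ and $\alpha$. We put $P=SD$, which bounds both $\mathrm{OPT}^t$ and the number of assigned sniffer-channel pairs.

The correlation in (2) cannot be ignored, even when the probabilities that OSA estimates are known exactly.

**Proposition 1.** *Let $D=1$. (i) Greedy assignment with the product formula can earn less than a $2/S$ fraction of the optimum. (ii) If $S=2^J$, every randomized rule that knows only the slot's data and the individual capture probabilities earns at most a $7/J$ fraction of the optimum on some instance.*

*Proof.* Give each channel its own SBS and let every sniffer hear every channel. Any individual capture probability can be realized in two ways. With a constant user SINR, the captures are independent. With equal constant sniffer SINRs, they are identical.

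(i) Take $S$ channels of weight 1 with identical captures. Let the capture probability be $p=1/(2S)$ on channel 1 and $p/2$ elsewhere. Since $p(1-p)^j>p/2$ for $j<S$, greedy puts every sniffer on channel 1 and earns $p$. One sniffer per channel earns more than $Sp/2$.

(ii) Take channels $i=1,\dots,J$ with weights $2^{-i}$ and all individual probabilities $1/S$. In instance $j\in\{1,\dots,J\}$, captures are identical on channels $i<j$ and independent on the rest. Its optimum is at least $(1-1/e)2^{-j}$. The rule puts the same expected fraction $x_i$ of the sniffers on channel $i$ in all instances, so it earns $u_j\le 1/S+\sum_{i\ge j}2^{-i}x_i$. Hence $\sum_j2^ju_j\le4$, and some instance has ratio at most $4/((1-1/e)J)<7/J$. □

## IV. Sniffer Channel Assignment with Known Profiles

### A. Profiles and Chain Values

Call $h:[0,\infty)\to[0,1]$ a *profile* if it is convex, nonincreasing, 1-Lipschitz and zero on $[1,\infty)$. Equivalently, $h(\tau)=\mathbb E(Y-\tau)^+$ for a random variable $Y\in[0,1]$, whose tail function is $-h'$. For every profile, $\tau+h(\tau)$ is nondecreasing.

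The true profile of sniffer $s$ on channel $k$ is
$$h_{s,k}(\tau)=\int_{\min\{\tau,1\}}^1p_{s,k}(v)\,dv. \tag{4}$$
It depends only on $s$, $n=n(k)$ and the context, so we also write it as $h_{s,n}(\tau;\phi)$. Assumption 1 gives
$$|h_{s,n}(\tau;\phi)-h_{s,n}(\tau;\phi')|\le L|\phi-\phi'|^\alpha\quad\text{for all }\tau. \tag{5}$$
The analysis of COSA needs only (5). If a sniffer's SINR is stochastically increasing in its context, the left side is largest at $\tau=0$, and (5) is exactly the assumption of [1].

**Lemma 1.** *Fix a channel, and let $Y_s$ be independent variables with the profiles $h_s$ of its sniffers.*

*(i) $\theta(A)=\mathbb E\max_{s\in A}Y_s$, where an empty maximum is 0.*

*(ii) For $s\notin A$,*
$$\theta(A\cup\{s\})-\theta(A)\ge h_s(\theta(A)). \tag{6}$$

*(iii) Let $\theta'$ be defined as in (i) from profiles $h'_s$. If $h_s\le h'_s+\Delta$ for all $s$, then $\theta(A)\le\theta'(A)+|A|\Delta$.*

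*Proof.* We have $\Pr\{Y_s>v\}=p_s(v)$ for almost every $v$, so (i) follows from (2). If $B\ge0$ is independent of $Y_s$, then $\mathbb E\max\{B,Y_s\}=\mathbb E[B+h_s(B)]$. Taking $B=\max_{r\in A}Y_r$ and applying Jensen's inequality gives (ii). Replacing the variables one at a time gives (iii). □

The right side of (6) depends on the other sniffers through a single number. This suggests the following score. The *chain value* of an ordered list $(s_1,\dots,s_m)$ is $V_m$, where
$$V_0=0,\qquad V_j=V_{j-1}+h_{s_j}(V_{j-1}). \tag{7}$$
It is the expected reward of a gambler who inspects $Y_{s_m},\dots,Y_{s_1}$ in turn and stops optimally.

An *ordered assignment* $\boldsymbol\sigma$ is an assignment together with an order of the sniffers on each channel. The order is used only for bookkeeping. For any collection of profiles $\boldsymbol h=(h_{s,k})$, let $V^t(\boldsymbol\sigma;\boldsymbol h)$ be the weighted sum of the chain values. Let $\mathrm{OPT}^t(\boldsymbol h)$ be the optimal utility computed from $\boldsymbol h$ by Lemma 1(i).

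### B. Planning with Chain Values

**Definition 1** (Planner)**.** *A $\rho$-planner takes the data of a slot and piecewise linear profiles $\boldsymbol h$. It returns a random ordered assignment with $\mathbb E\,V^t(\boldsymbol\sigma;\boldsymbol h)\ge\rho\,\mathrm{OPT}^t(\boldsymbol h)$.*

A piecewise linear profile belongs to a finitely supported variable $Y_{s,k}$. Write $\pi_{s,k}(v)=\Pr\{Y_{s,k}=v\}$ and consider the linear program
$$\begin{aligned}
\max_{x,q\ge0}\quad&\sum_k w_k^t\sum_{s,v}v\,q_{s,k,v}\\
\text{s.t.}\quad&\sum_{a\in\mathcal C_s^t}x_{s,a}\le1\quad\forall s,\qquad \sum_{s,v}q_{s,k,v}\le1\quad\forall k,\\
&q_{s,k,v}\le\pi_{s,k}(v)\sum_{a\in\mathcal C_s^t:\,k\in a}x_{s,a}\quad\forall s,k,v.
\end{aligned} \tag{8}$$

**Algorithm 1** LP Planner

1. Solve (8). Put $q_{s,k}=\sum_vq_{s,k,v}$ and $r_{s,k}=\sum_vv\,q_{s,k,v}/q_{s,k}$, with $0/0=0$.
2. Independently for each sniffer $s$, choose option $a$ with probability $x_{s,a}$.
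3. On each channel $k$, order the assigned sniffers by increasing $r_{s,k}$, breaking ties by index.

**Theorem 1.** *(i) Algorithm 1 is a polynomial-time $\rho_S$-planner, where*
$$\rho_S=1-\Big(1-\frac1S\Big)^S\ge1-\frac1e+\frac1{2eS}.$$
*(ii) If $D=1$, there is a $0.745$-planner whose running time is $3^S$ times a polynomial.*

*Proof.* (i) Let $x$ describe an optimal assignment. Let $q_{s,k,v}$ be the probability that $s$ is the lowest-indexed maximizer among the sniffers on channel $k$ and that $Y_{s,k}=v$. This is feasible for (8) and has value $\mathrm{OPT}^t(\boldsymbol h)$.

Now take an optimal solution of (8), fix a channel $k$ and drop its index. Number all sniffers in the order of step 3, so that $r_1\le\dots\le r_S$. Let $\xi_j$ be the probability that $j$ is assigned to the channel. For every $\tau\ge0$,
$$\xi_jh_j(\tau)=\sum_v\xi_j\pi_j(v)(v-\tau)^+\ge q_j(r_j-\tau).$$
Let $Z_j$ be the chain value of the assigned sniffers among $1,\dots,j$. The choice of sniffer $j$ is independent of $Z_{j-1}$, so $\mathbb EZ_j\ge(1-q_j)\mathbb EZ_{j-1}+q_jr_j$. Therefore
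$$\mathbb EZ_S\ge\sum_jq_jr_j\prod_{i>j}(1-q_i)=\int_0^1\Big(1-\prod_{j:\,r_j>r}(1-q_j)\Big)dr.$$
Put $Q(r)=\sum_{j:r_j>r}q_j\le1$. By the AM–GM inequality and concavity, the integrand is at least $1-(1-Q(r)/S)^S\ge\rho_SQ(r)$. Thus $\mathbb EZ_S\ge\rho_S\sum_jq_jr_j$, and the weighted sum over channels proves the guarantee. Comparing power series gives $S\ln(1-1/S)\le-1+\ln(1-1/(2S))$, which is the bound on $\rho_S$.

(ii) We use the order-selection prophet inequality: for independent, bounded, nonnegative variables, some inspection order gives the gambler at least $0.745$ times their expected maximum [23], [24]. (These recent proofs are computer-assisted. The earlier result [25] gives $0.725$.) It therefore suffices to maximize $V^t$ exactly.

Since $\tau+h(\tau)$ is nondecreasing, the best chain value of a set $A$ on channel $k$ satisfies
$$B_k(A)=\max_{s\in A}\big[B_k(A\setminus\{s\})+h_{s,k}(B_k(A\setminus\{s\}))\big].$$
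A second dynamic program, over channels and sets of used sniffers, finds the best disjoint sets in $O(3^SK)$ steps. □

## V. Online Sniffer Channel Assignment with Unknown Profiles

Suppose that the predecessors of a sniffer capture a packet with probability $\tau$, and that the sniffer adds probability $g$. By (6), $h(\tau)\le g$. Since $h$ is convex, the same holds for averages of $(\tau,g)$ over slots with entirely different predecessors. Any group of slots chosen before their packets arrive thus yields an upper bound on the profile.

The difficulty is to group the slots so that these bounds are useful, although $\tau$ and $g$ are unknown and each is seen through one bit. COSA groups them by *forecasts* of $\tau$ and $g$. The forecasts need not be accurate in any single slot. They only have to pass certain tests on average.

### A. The COSA Algorithm

The parameters are $\varepsilon\in(0,1/8]$ and an integer $\beta\ge1$. Split $[0,1]$ into $\beta$ equal intervals. The *type* of a pair $(s,k)$ in slot $t$ is $(s,n(k),l)$, where $l$ is the interval containing $\phi_{s,k}^t$. The pairs assigned in one slot have distinct types.

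Let $\mathcal G=\{(1+\varepsilon)^i/T:0\le i\le\lceil\log_{1+\varepsilon}T\rceil\}$. For $x\in[0,1]$, let $[x]$ be the least point of $\mathcal G$ that is at least $x$. Then
$$x\le[x]\le(1+\varepsilon)x+1/T. \tag{9}$$
A *cell* $c=(s,n,l,\tau,g)$ consists of a type and two points $\tau,g\in\mathcal G$. There are $Z=SN\beta|\mathcal G|^2$ cells, and each has a counter $C(c)$. Put
$$I=2Z+1,\quad \lambda=\ln(eIT),\quad \Lambda=\frac{12\lambda}{\varepsilon},\quad \gamma=\frac{1+\varepsilon}{(1-\varepsilon)^2},\quad \Delta=L\beta^{-\alpha}.$$

*1) Optimistic profiles:* For each type, let $\bar h$ be the largest profile such that
$$\bar h(\gamma\tau)\le\gamma g+\Delta+\frac{\Lambda}{1+C(c)} \tag{10}$$
for every cell $c=(s,n,l,\tau,g)$ of that type. It exists because the zero function qualifies and the requirements are preserved by pointwise suprema.

Linear interpolation at the nodes $\{0,1\}\cup\gamma\mathcal G$ preserves the requirements and cannot decrease a convex function. Hence $\bar h$ is piecewise linear with these nodes. It is found by a linear program that maximizes the sum of the node values.

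*2) Outcomes and forecasts:* Given an ordered assignment, let $(k,j)$ denote position $j$ on channel $k$. The outcome $z_{k,j}$ is 1 if the sniffer at that position is the first in the order to have captured the packet, and 0 otherwise. The vector $z$ lies in
$$\mathcal Y=\Big\{y\ge0:\ \sum_jy_{k,j}\le1\ \ \forall k\Big\},$$
which has dimension at most $P$. A *forecast* is a point $y\in\mathcal Y$. Write $y_{k,<j}=\sum_{i<j}y_{k,i}$ and $w^t(y)=\sum_{k,j}w_k^ty_{k,j}$. Under forecast $y$, position $(k,j)$ *hits* the cell formed by its type, $\tau=[y_{k,<j}]$ and $g=[y_{k,j}]$.

*3) Tests:* There are $I$ tests. Test $i$ has two scores $b_i^+(y,z),b_i^-(y,z)\in[0,1]$, and it checks that the first does not accumulate much faster than the second. Each cell has two tests. If position $(k,j)$ hits the cell, their scores $(b^+,b^-)$ are
$$(z_{k,<j},\,y_{k,<j})\qquad\text{and}\qquad(z_{k,j},\,y_{k,j}).$$
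If the cell is not hit, its scores are zero. The remaining test, the *utility test*, has scores $(w^t(y)/P,\ w^t(z)/P)$.

Each test has a weight $W_i$. Every difference $b_i^+-b_i^-$ is a linear form in $z-y$, with coefficients in $[-1,1]$ that do not depend on $z$. So there is a computable vector $\psi(y)$ with $\|\psi(y)\|_\infty\le1$ such that
$$\frac{\sum_iW_i\,(b_i^+-b_i^-)(y,z)}{\sum_iW_i}=\langle\psi(y),z-y\rangle\quad\text{for all }z\in\mathcal Y. \tag{11}$$

**Algorithm 2** Calibrated Online Sniffer Assignment (COSA)

Input: $T,\varepsilon,\beta$ and a planner. Set $M=(PT)^2$, all $C(c)=0$ and all $W_i=1$. In each slot $t$:

1. Give each available pair the profile (10) of its type. Call this collection $\bar{\boldsymbol h}^t$.
2. Run the planner on $\bar{\boldsymbol h}^t$ to obtain $\boldsymbol\sigma^t$.
3. Set $y^1=0$. For $r=1,\dots,M$, let $y^{r+1}$ be the Euclidean projection of $y^r+\psi(y^r)/\sqrt M$ onto $\mathcal Y$.
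4. Play $\boldsymbol\sigma^t$ and observe $z^t$.
5. For each test, put $b_i^{\pm,t}=\frac1M\sum_{r=1}^Mb_i^\pm(y^r,z^t)$, and multiply $W_i$ by $1+\varepsilon(b_i^{+,t}-b_i^{-,t})$.
6. For each cell, add to $C(c)$ the fraction $\omega^t(c)$ of the forecasts $y^1,\dots,y^M$ under which $c$ is hit.

Apart from the planner, the running time is polynomial in $S,N,K,T,\beta$ and $1/\varepsilon$. We have not optimized it. To keep all numbers of polynomial length, one may round $\Delta$ and $\Lambda$ up, and round the normalized weights in (11) down to multiples of $1/(IT)$. This affects only constants below.

### B. Parameter Choice and Regret Bound

**Theorem 2** (Regret Upper Bound)**.** *Suppose that (5) holds, as it does under Assumption 1. Run COSA with a $\rho$-planner and $\beta=\lceil(\varepsilon^3DLT/N)^{1/(1+\alpha)}\rceil$. For $\delta=(1-6\varepsilon)\rho$,*
$$R^\delta(T)=\tilde O\left(S\Big(\frac N{\varepsilon^3}\Big)^{\frac\alpha{1+\alpha}}(DT)^{\frac1{1+\alpha}}+\frac{SN}{\varepsilon^3}\right). \tag{12}$$

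*Proof.* See Appendix A. □

**Corollary 1.** *Suppose that (5) holds.*

*(i) For every $D$, an efficient policy has*
$$R^{1-1/e}(T)=\tilde O\Big(S\,(S^3N)^{\frac\alpha{1+\alpha}}(DT)^{\frac1{1+\alpha}}+S^4N\Big).$$

*(ii) If $D=1$ and $T\ge N$, then for every fixed $\delta<1-1/e$ an efficient policy has*
$$R^\delta(T)=\tilde O\big(SN^{\frac\alpha{1+\alpha}}T^{\frac1{1+\alpha}}\big).$$

*(iii) The bound in (ii) holds for every fixed $\delta<0.745$ if the running time may be $3^S$ times a polynomial.*

*Proof.* For (i), use Algorithm 1 and $\varepsilon=1/(33S)$. Then $6\varepsilon\le1/(2eS)$, so $(1-6\varepsilon)\rho_S\ge1-1/e$. For (ii) and (iii), use the two planners of Theorem 1 and a small constant $\varepsilon$. □

## VI. Performance Limits

### A. The Rate and the Approximation Factor

**Theorem 3.** *(i) Fix $\delta\in(0,1]$, and let $D=L=1$, $K=S\lceil4/\delta\rceil$ and $T\ge N$. Every policy has $R^\delta(T)=\Omega(SN^{\alpha/(1+\alpha)}T^{1/(1+\alpha)})$ on some instance satisfying Assumption 1.*

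*(ii) Fix $\delta>1-1/e$ and $c>0$. If $D$ is unrestricted, no efficient policy has $R^\delta(T)\le\mathrm{poly}(S,N,K)\,T^{1-c}$ on all instances unless NP = RP.*

*Proof.* See Appendix B. □

The instances in (i) have independent captures. In the range of Corollary 1(ii), the unknown correlation therefore costs at most logarithmic factors in the minimax regret.

### B. Competing with the Full Optimum

If computation is free, no approximation is needed.

**Theorem 4.** *Under Assumption 1, for each $\varepsilon\in(0,1/2)$ there is a policy, not necessarily efficient, with*
$$R^{1-2\varepsilon}(T)=\tilde O\big(SNK\,\varepsilon^{-\frac{2\alpha}{1+\alpha}}\,T^{\frac1{1+\alpha}}\big).$$
*A suitable $\varepsilon$ gives $R^1(T)=\tilde O(SNK\,T^{(2\alpha+1)/(3\alpha+1)})$.*

*Proof.* See Appendix C. □

One might expect an exact solver for the per-slot problem to make such a guarantee efficient. The following standard assumption rules this out. See [26], [27] for assumptions of this kind and [28] for evidence from statistical query lower bounds.

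**Assumption 2** (Noisy XOR)**.** *For every integer $b\ge1$ there are $d\ge3$ and a rational $\nu\in(0,1)$ with the following property. Draw $m^b$ independent uniform tuples $(i_1,\dots,i_d)\in\{1,\dots,m\}^d$, each with a label in $\{\pm1\}$. No randomized polynomial-time algorithm distinguishes the following cases with advantage bounded away from zero as $m\to\infty$:*

- *The labels are independent and uniform.*
- *Given the tuples and a hidden uniform $\xi\in\{\pm1\}^m$, the labels are independent with means $\nu\,\xi_{i_1}\cdots\xi_{i_d}$.*

**Theorem 5.** *Under Assumption 2, for all $c_1,c_2>0$ there is $\eta>0$ such that no efficient policy guarantees $R^{1-\eta}(T)=O(S^{c_1}T^{1-c_2})$. This holds even if $N=K=2$, $D=1$, the contexts are constant, and only one sniffer per slot has a choice of channel.*

*Proof.* See Appendix D. □

On these instances, the optimal assignment is found by comparing two numbers once the statistics are known, and Theorem 4 gives $R^1(T)=\tilde O(ST^{3/4})$. The obstacle is the computation needed for learning.

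## VII. Conclusion

Under SINR capture, redundant sniffers are correlated through the user, and individual capture probabilities do not suffice for a constant-factor assignment. We showed that, under a Hölder condition, capture bits alone suffice to learn a $1-1/e$ fraction of the per-slot optimum in polynomial time, with the optimal exponent of $T$. Under the noisy XOR assumption, polynomial regret bounds against the full optimum are out of reach for efficient policies.

Two questions remain open. For $D=1$, we do not know the best factor attainable in polynomial time, since Theorem 3(ii) needs overhearing. We also do not know whether the exponent for $R^1$ in Theorem 4 is optimal.

## Appendix A: Proof of Theorem 2

**Lemma 2** (Calibration)**.** *For every test $i$, with sums over any initial segment of slots,*
$$(1-\varepsilon)\sum_tb_i^{+,t}\le(1+\varepsilon)\sum_tb_i^{-,t}+\lambda/\varepsilon.$$

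*Proof.* Fix a slot and any $z\in\mathcal Y$. Projection does not increase the distance to $z$, so
$$\|y^{r+1}-z\|^2\le\|y^r-z\|^2-\frac2{\sqrt M}\langle\psi(y^r),z-y^r\rangle+\frac PM.$$
Summing over $r$ and using $\|y^1-z\|^2\le P$ gives
$$\frac1M\sum_{r=1}^M\langle\psi(y^r),z-y^r\rangle\le\frac P{\sqrt M}=\frac1T.$$
By (11), the total weight grows by a factor of at most $1+\varepsilon/T$ per slot. Hence $\ln W_i\le\ln(eI)\le\lambda$ at all times.

We also have $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, and $(b^+-b^-)^2\le b^++b^-$. Therefore
$$\ln W_i\ge\varepsilon\sum_t\big[(1-\varepsilon)b_i^{+,t}-(1+\varepsilon)b_i^{-,t}\big].$$
The two bounds on $\ln W_i$ prove the lemma. □

**Lemma 3** (Optimism)**.** *With probability at least $1-1/T$, in every slot the profile $\bar h$ of every type $(s,n,l)$ satisfies $\bar h\ge h_{s,n}(\cdot\,;\phi)$ for all $\phi\in l$.*

*Proof.* Let $\mathbb E_t$ denote expectation given everything up to the end of step 3 in slot $t$. For a random $b\in[0,1]$, convexity gives
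$$\mathbb E_te^{-\varepsilon b}\le1-(1-e^{-\varepsilon})\mathbb E_tb\le\exp\big(-\varepsilon(1-\varepsilon)\mathbb E_tb\big).$$
So, for each test, $\exp\big(\varepsilon\sum_t[(1-\varepsilon)\mathbb E_tb_i^{+,t}-b_i^{+,t}]\big)$ is a nonnegative supermartingale. By Ville's inequality and a union bound, all $I$ of them stay below $e^\lambda$ with probability at least $1-1/T$. On this event, Lemma 2 and $\varepsilon\le1/8$ give, for all tests and initial segments,
$$\sum_t\mathbb E_tb_i^{+,t}\le\gamma\sum_tb_i^{-,t}+3\lambda/\varepsilon. \tag{13}$$

Fix a time, a cell $c=(s,n,l,\tau,g)$ with current counter $C$, and $\phi\in l$. Write $h=h_{s,n}(\cdot\,;\phi)$. Since $\bar h$ is the largest profile satisfying (10), it suffices to show that $h$ satisfies (10). This is immediate if $C<1$, because $h\le1\le\Lambda/2$. Assume $C\ge1$.

In each earlier slot with $\omega^t(c)>0$, exactly one position $(k,j)$ has type $(s,n,l)$. Put $\tau_t=\mathbb E_tz^t_{k,<j}$ and $g_t=\mathbb E_tz^t_{k,j}$. These are the capture probability of the predecessors and the probability added by the sniffer. By (6) and (5),
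$$g_t\ge h(\tau_t)-\Delta.$$
Let $\bar\tau$ and $\bar g$ be their averages with weights $\omega^t(c)/C$. Jensen's inequality gives $h(\bar\tau)\le\bar g+\Delta$.

The forecasts, and hence $\omega^t(c)$, are fixed before the packets arrive. So for the two tests of $c$, the left side of (13) equals $C\bar\tau$ and $C\bar g$, respectively. By (9), the corresponding sums of $b^{-,t}$ are at most $C\tau$ and $Cg$. With $x=3\lambda/(\varepsilon C)$, we obtain
$$\bar\tau\le\gamma\tau+x,\qquad\bar g\le\gamma g+x.$$
Since $h$ is 1-Lipschitz and nonincreasing,
$$h(\gamma\tau)\le h(\gamma\tau+x)+x\le h(\bar\tau)+x\le\gamma g+\Delta+2x.$$
Finally, $2x\le\Lambda/(1+C)$ because $C\ge1$. □

The next lemma says that COSA collects almost all of its optimistic chain values. It holds for every sequence of outcomes.

**Lemma 4.** *Let $\mathcal E=PT\Delta+3P+P\lambda/\varepsilon+2\Lambda Z\ln(1+T)$. Then*
$$(1-6\varepsilon)\sum_{t=1}^TV^t(\boldsymbol\sigma^t;\bar{\boldsymbol h}^t)\le\sum_{t=1}^Tw^t(z^t)+\mathcal E.$$

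*Proof.* Let $\gamma'=(1+\varepsilon)\gamma$, and let $C^t$ denote the counters at the start of slot $t$. Fix a slot, a forecast $y$ and a channel $k$. Let $c_j$ be the cell hit by position $j$, and put
$$e_j=\Delta+\frac3T+\frac\Lambda{1+C^t(c_j)}.$$
We claim that the recursion (7), run with the optimistic profiles, satisfies
$$V_j\le\gamma'\sum_{i\le j}y_{k,i}+\sum_{i\le j}e_i. \tag{14}$$

This holds for $j=0$. Suppose it holds for $j-1$. Let $\tau,g$ be the grid points of $c_j$, let $\bar h$ be the profile at position $j$, and put
$$V'=\gamma'y_{k,<j}+\sum_{i<j}e_i+\gamma/T.$$
Then $V'\ge V_{j-1}$ by induction, and $V'\ge\gamma\tau$ by (9). Since $x+\bar h(x)$ is nondecreasing and $\bar h$ is nonincreasing,
$$V_j\le V'+\bar h(V')\le V'+\bar h(\gamma\tau).$$
Now apply (10), together with $\gamma g\le\gamma'y_{k,j}+\gamma/T$ and $2\gamma\le3$. This proves (14).

Take the weighted sum of (14) over the channels and average over the $M$ forecasts. With $\bar y^t$ denoting their mean,
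$$V^t(\boldsymbol\sigma^t;\bar{\boldsymbol h}^t)\le\gamma'w^t(\bar y^t)+P\Big(\Delta+\frac3T\Big)+\Lambda\sum_c\frac{\omega^t(c)}{1+C^t(c)}. \tag{15}$$
Since $x\le2\ln(1+x)$ on $[0,1]$, each cell satisfies
$$\sum_t\frac{\omega^t(c)}{1+C^t(c)}\le2\sum_t\ln\frac{1+C^{t+1}(c)}{1+C^t(c)}\le2\ln(1+T).$$
Lemma 2 for the utility test gives
$$\sum_tw^t(\bar y^t)\le\frac{1+\varepsilon}{1-\varepsilon}\Big(\sum_tw^t(z^t)+\frac{P\lambda}\varepsilon\Big).$$
So the sum of (15) over the slots is at most $\big(\frac{1+\varepsilon}{1-\varepsilon}\big)^3\big(\sum_tw^t(z^t)+\mathcal E\big)$. The lemma follows from $\big(\frac{1-\varepsilon}{1+\varepsilon}\big)^3\ge(1-2\varepsilon)^3\ge1-6\varepsilon$. □

*Proof of Theorem 2.* On the event of Lemma 3, Lemma 1(iii) gives $\mathrm{OPT}^t(\bar{\boldsymbol h}^t)\ge\mathrm{OPT}^t$. Applying the planner's guarantee conditionally on its input,
$$\mathbb E\,V^t(\boldsymbol\sigma^t;\bar{\boldsymbol h}^t)\ge\rho\,\mathbb E\,\mathrm{OPT}^t(\bar{\boldsymbol h}^t)\ge\rho\,\mathbb E\,\mathrm{OPT}^t-P/T.$$
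Also, $\mathbb E_tw^t(z^t)=u^t(\boldsymbol a^t)$. Taking expectations in Lemma 4 gives $R^\delta(T)\le\mathcal E+P$. Since $|\mathcal G|=O(\varepsilon^{-1}\ln T)$ and $D\le N$,
$$R^\delta(T)\le SDLT\beta^{-\alpha}+\tilde O(SN\beta/\varepsilon^3).$$
The stated $\beta$ yields (12). □

## Appendix B: Proof of Theorem 3

(i) Put $J=\lceil4/\delta\rceil$, $B=\lceil(T/N)^{1/(1+\alpha)}\rceil$ and $\mu=\frac12(2BJ)^{-\alpha}$. Split $[0,1]$ into $B$ blocks, each consisting of $J$ equal intervals. The slots cycle through the $NB$ pairs $(n,b)$ of an SBS and a block. In a slot of pair $(n,b)$, each sniffer has $J$ private channels of SBS $n$, all of weight 1. Their contexts are the $J$ interval midpoints of block $b$.

For each $(s,n,b)$, choose one of these midpoints $\phi^*_{s,n,b}$ independently and uniformly. Let the user's SINR be 1. Let the sniffer's SINR be 2 with probability $\max_b(\mu-|\phi-\phi^*_{s,n,b}|^\alpha)^+$, and 0 otherwise, independently across sniffers and channels. Assumption 1 holds with $L=1$. In every slot, each sniffer has one channel with capture probability $\mu$, and its other channels have probability 0.

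Fix $(s,n,b)$. It occurs in $m\le B^\alpha+1$ slots, so $m\mu\le1$. Until its first capture, the run coincides with a run in which this triple never gives a capture. That run is independent of $\phi^*_{s,n,b}$, so a first capture occurs with probability at most $m\mu/J$. Given a first capture, the expected number of further ones is at most $m\mu\le1$.

The policy thus earns at most $2m\mu/J\le\delta m\mu/2$ from this triple in expectation, while the optimum earns $m\mu$. Summing over triples, the regret averaged over the instances is at least
$$\delta ST\mu/2=\Omega\big(SN^{\frac\alpha{1+\alpha}}T^{\frac1{1+\alpha}}\big).$$

(ii) Maximum coverage is NP-hard to approximate within any constant factor above $1-1/e$ [29]. Take an instance in which $S$ sets are to be chosen. Make each element a channel of weight 1 with its own SBS, give every sniffer the sets as options, and make capture certain. Repeat this slot $T$ times. We may assume that the optimum is at least 1.

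Fix $\eta>0$ with $\delta-2\eta>1-1/e$. For polynomially large $T$, the regret is at most $\eta T$. The best assignment played then has expected ratio at least $\delta-\eta$. The ratio never exceeds 1, so it is at least $\delta-2\eta$ with probability at least $\eta$. Repetition gives NP = RP. □

## Appendix C: Proof of Theorem 4

*A finite set of models.* A model is a choice of all SINR distributions satisfying Assumption 1. For $\Delta\in(0,1]$, we construct a set $\mathcal F$ of models with
$$\ln|\mathcal F|=\tilde O(SN\Delta^{-1/\alpha})$$
such that the profiles of any model are uniformly within $\Delta$ of those of some member.

Let $J\ge0$ be the least integer with $L2^{-J\alpha}\le\Delta/4$, and put $\phi_j=2^{-j}\lfloor2^j\phi\rfloor$. For a fixed $(s,n)$, the profile $h(\cdot\,;\phi)$ is within $\Delta/4$ of
$$h(\cdot\,;\phi_0)+\sum_{j=1}^J\big[h(\cdot\,;\phi_j)-h(\cdot\,;\phi_{j-1})\big].$$
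Term $j$ is determined by $\phi_j$, which takes at most $2^j+1$ values. It vanishes at $\tau=1$, and by (4) and Assumption 1 it is $O(2^{-j\alpha})$-Lipschitz in $\tau$.

The $\ell$-Lipschitz functions on $[0,1]$ that vanish at 1 have a uniform $\zeta$-cover of logarithmic size $O(1+\ell/\zeta)$, obtained by rounding values on a grid. Encode every term by an element of such a cover, with $\zeta=\Delta/(4(J+1))$. Since $\alpha\le1$, the logarithm of the number of codes is
$$SN\sum_{j=0}^JO\big(2^j(1+2^{-j\alpha}/\zeta)\big)=\tilde O(SN\Delta^{-1/\alpha}).$$
Two models with the same code have profiles within $\Delta$. Let $\mathcal F$ contain one model for each code that occurs.

Each $f\in\mathcal F$ recommends an assignment $\boldsymbol a_f^t$ that is optimal under $f$. By Lemma 1(iii), some fixed $f^*$ has $u^t(\boldsymbol a_{f^*}^t)\ge\mathrm{OPT}^t-2P\Delta$ in every slot.

*The policy.* Keep a weight for each $f$, initially 1, and let $\pi^t$ be the normalized weights. With probability $1-\varepsilon$, follow a model drawn from $\pi^t$ and set all scores $x_f^t=0$.

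Otherwise, choose one of $K$ channels uniformly, padding $\mathcal H^t$ with channels of weight zero. Tune every sniffer that can monitor the chosen channel $k$ to it. Set $x_f^t=w_k^t$ if a member of $\mathcal S_k(\boldsymbol a_f^t)$ captures the packet, and $x_f^t=0$ otherwise. In both cases, multiply the weight of $f$ by $1+\varepsilon x_f^t$.

Comparing the total weight with that of $f^*$ gives
$$\sum_t\sum_f\pi_f^tx_f^t\ge(1-\varepsilon)\sum_tx_{f^*}^t-\frac{\ln|\mathcal F|}\varepsilon.$$
The conditional mean of $x_f^t$ is $(\varepsilon/K)u^t(\boldsymbol a_f^t)$. The policy's conditional mean utility is at least $(1-\varepsilon)\sum_f\pi_f^tu^t(\boldsymbol a_f^t)$. Hence
$$R^{1-2\varepsilon}(T)\le2P\Delta T+K\varepsilon^{-2}\ln|\mathcal F|.$$
Taking $\Delta=(\varepsilon^2T)^{-\alpha/(1+\alpha)}$ proves the first claim. If this value exceeds 1, the claim follows instead from $R^{1-2\varepsilon}(T)\le PT$. For the second claim, use $R^1(T)\le R^{1-2\varepsilon}(T)+2\varepsilon PT$ with $\varepsilon=\frac14T^{-\alpha/(3\alpha+1)}$. □

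## Appendix D: Proof of Theorem 5

Let $b=\lceil(c_1+1)/c_2\rceil$, and take $d,\nu$ from Assumption 2. There are $S=dm$ sniffers $(j,i)$, with $j\le d$ and $i\le m$, and there are $T=m^b$ slots. Then $S^{c_1}T^{1-c_2}=o(T)$ as $m\to\infty$.

*SINR distributions that hide a parity.* Let $Q=2^{(d-1)(d+1)}$, and let $x$ be uniform on $\{0,\dots,Q-1\}$. Split the bits of $x$ into $d-1$ blocks of $d+1$ bits. For $j<d$, let $\zeta_j(x)\in\{\pm1\}$ be the parity of block $j$, and put $\zeta_d=\zeta_1\cdots\zeta_{d-1}$.

The product of all the $\zeta_j$ is 1. Their product over a nonempty proper subset is the parity of at least $d+1$ bits. Such a parity is orthogonal to every polynomial in $x$ of degree at most $d$, because that polynomial is a sum of terms involving at most $d$ bits each.

Let $f(x)=3/4-x/(2Q)$ and $\kappa=\nu/(8Q)$. On channel 1, the user's SINR is $x+1$, and the SINR of sniffer $(j,i)$ satisfies
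$$\Pr\{X\ge x+1\}=f(x)+\kappa\,\xi_i\,\zeta_j(x)\qquad\text{for each fixed }x.$$
The right side lies in $[0,1]$ and decreases in $x$, so such a distribution exists.

Place sniffers $(1,i_1),\dots,(d,i_d)$ on channel 1, and put $\chi=\xi_{i_1}\cdots\xi_{i_d}$. Encode their captures by $o\in\{\pm1\}^d$, with $+1$ for a capture. Write $f_{+1}=f$ and $f_{-1}=1-f$. Expanding the product and using orthogonality,
$$\Pr\{o\}=\mathbb E_x\prod_{j=1}^d\big(f_{o_j}(x)+o_j\kappa\,\xi_{i_j}\zeta_j(x)\big)=\Pi(o)+\kappa^d\chi\prod_jo_j. \tag{16}$$
Here $\Pi(o)=\mathbb E_x\prod_jf_{o_j}(x)\ge4^{-d}$ does not depend on $\xi$.

*The slots.* In slot $t$, only the $d$ sniffers named by the $t$-th tuple have options. The first $d-1$ can monitor only channel 1, which has weight 1. The last can monitor channel 1 or channel 2. Channel 2 belongs to a second SBS, has certain capture, and has weight $\Pi(-1,\dots,-1,+1)$.

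Let $\chi_t$ be the parity of the $t$-th tuple. By (16), when the first $d-1$ sniffers are on channel 1, the last gains $(-1)^{d-1}\kappa^d\chi_t$ more there than on channel 2. Define the guess $\hat\chi_t=(-1)^{d-1}$ if the policy puts the last sniffer on channel 1, and $\hat\chi_t=(-1)^d$ otherwise. Leaving sniffers idle cannot raise the utility, so every wrong guess costs at least $\kappa^d$.

Put $\eta=\kappa^d/32$, and suppose that an efficient policy has the stated regret. Since $\mathrm{OPT}^t\le2$, for large $m$,
$$R^1(T)\le R^{1-\eta}(T)+2\eta T\le\kappa^dT/8.$$
So the expected number of wrong guesses is at most $T/8$.

*The distinguisher.* Given tuples and labels $\ell_t$, run the policy on these slots. After its decision in slot $t$, draw the captures on channel 1 from
$$\Pi(o)+(\kappa^d/\nu)\,\ell_t\prod_jo_j.$$
This is a probability distribution because $\kappa^d/\nu\le4^{-d}$. Reveal the entries of the sniffers assigned to channel 1, and report a capture for a sniffer on channel 2. Accept if $H=\frac1T\sum_t\hat\chi_t\ell_t>\nu/2$.

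With planted labels, averaging over $\ell_t$ gives exactly (16), so the simulation is faithful. Given $\xi$ and the tuples, $\ell_t$ is independent of $\hat\chi_t$. Thus $\mathbb EH\ge3\nu/4$. Since $H\le1$, the distinguisher accepts with probability at least $\nu/4$.

With uniform labels, the products $\hat\chi_t\ell_t$ are independent uniform signs, and it accepts with probability $o(1)$. This contradicts Assumption 2. □
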